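# Identifiability Guarantees for Deep Generative Models with Unknown Priors and Non-Injective Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep generative model passes a latent vector through a neural network, the decoder. The decoder is identifiable if its output distribution determines it up to an affine change of latent coordinates. Existing guarantees from one unlabeled distribution rely on injectivity, together with a structured prior or a polynomial decoder. We remove these requirements for almost every GELU multilayer perceptron that has at least two outputs and hidden layers wider than its input. With fewer latent variables than outputs, the decoder and the prior are identified for arbitrary prior densities, among networks of any width and no greater depth. With at least as many latent variables as outputs, the decoder is identified among networks of no greater size with smooth priors, provided that it has a critical point where the prior is positive. If instead its Jacobian has uniformly full row rank, it is not identifiable. The proofs use differential algebra to show that a small piece of the set of critical values determines every hidden neuron.

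## 1 Introduction

Variational autoencoders and generative adversarial networks describe data as $X=f(Z)$, where $Z\in\mathbb R^p$ is latent and $f:\mathbb R^p\to\mathbb R^n$ is a neural network. The latent coordinates are often read as factors of variation, which presumes that the data determine them. For unrestricted $f$ they do not, even if the coordinates are independent [Hyvärinen and Pajunen, 1999; Locatello et al., 2019].

Restricting the model can restore identifiability. Kivva et al. [2022] obtain it for injective piecewise affine decoders with Gaussian mixture priors. Ahuja et al. [2023] allow general priors, but require a polynomial decoder with at least as many outputs as monomials.

Two questions remain. Can a standard network be identified when nothing is known about the prior? And can it be identified when $p>n$, where injectivity is impossible? Kivva et al. leave this *overcomplete* case aside, judging identifiability unlikely without stronger assumptions or a weaker goal.

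In this work, we answer both questions affirmatively for generic GELU networks. The common object is the set of *critical values* of $f$, the outputs at points where the Jacobian has rank below $n$. For $p<n$ this is the data manifold. For $p\ge n$ it is where $f$ folds the latent space, and it appears in the data as a singularity of the density. We prove that it determines the network in both cases. Thus folding, which injectivity assumptions exclude, is itself a source of identifiability. To our knowledge, this is the first such guarantee for overcomplete deep decoders without auxiliary information.

### 1.1 Related Work

**Identifiable Generative Models.** The closest results are those of Kivva et al. [2022] and Ahuja et al. [2023]. The idea of obtaining affine identifiability from the support alone comes from the latter. Other approaches use auxiliary variables [Khemakhem et al., 2020], geometric constraints on the mixing [Buchholz et al., 2022], or singularities of the prior [Barin-Pacela et al., 2024; Manring and Huang, 2026]. Our singularities are created by the decoder. Overcomplete identifiability is classical for linear mixtures of independent sources [Eriksson and Koivunen, 2004].

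**Identifiability of Network Weights.** Many networks are determined by their input–output map [Sussmann, 1992; Fefferman, 1994; Vlačić and Bölcskei, 2021; Grillo and Montúfar, 2026]. In our setting, neither the inputs nor their distribution are available.

**Outlines and Transcendence.** Recovery from critical values has precedents for algebraic surfaces [Forsyth, 1996; Kulikov, 1999]. Our argument adapts to the Gaussian distribution function the differential forms of Ax [1971] and the use of derivations in Kirby [2010].

## 2 Problem Setup

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\sigma(t)=t\Phi(t)$ be the GELU activation.

A *network* has input $z\in\mathbb R^p$ and neurons $1,\dots,N$. The pre-activation $a_j$ is an affine function of $z,h_1,\dots,h_{j-1}$, and the activation is $h_j=\sigma(a_j)$. The output is affine in $z$ and $h$. The *depth* is the largest number of neurons on a path.

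The true decoder is a multilayer perceptron (MLP) with $L\ge1$ hidden layers and $N$ neurons:
$$a^{(1)}=W_1z+b_1,\qquad a^{(\ell+1)}=W_{\ell+1}\sigma(a^{(\ell)})+b_{\ell+1},\qquad f=a^{(L+1)}\in\mathbb R^n.$$
We assume $n\ge2$ throughout. The latent vector has an unknown density $\mu$, and we observe the law $f_\#\mu$ of $X$. Independent additive noise with a known, nowhere vanishing characteristic function can be deconvolved, so we omit it.

A competing model consists of a density $\hat\mu$ on $\mathbb R^{\hat p}$ and a network $g$ with $\hat N$ neurons, pre-activations $\hat a_k$ and activations $\hat h_k$. It may have skip connections, and its weights need not be generic. We call $g$ *no larger* than $f$ if $\hat p\le p$, $\hat N\le N$, and its depth is at most $L$.

## 3 Equivalence Class for Decoders

An affine change of latent coordinates can be absorbed into the weights, and neurons can be renumbered. Since $\sigma(-t)=\sigma(t)-t$, a pre-activation can also be negated at the cost of a skip connection.

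**Definition 1 (Equivalence).** A network $g$ is *equivalent* to $f$ if there are an invertible affine map $u$ and a bijection $k$ between their neurons such that $g=f\circ u$ and $\hat a_{k(j)}=\pm a_j\circ u$ for all $j$.

A translate $f+c$ with $c\neq0$ is never equivalent to $f$. Otherwise some power $u^m$ would fix every pre-activation, giving $f=f\circ u^m=f+mc$.

The following examples show why depth and width enter our results.

**Example 1.** Let $u(z)=z+v\,\sigma(w^\top z)$ with nonzero $v\perp w$. This map is invertible and not affine. The network $f\circ u$ has depth $L+1$ and, with prior $u^{-1}_\#\mu$, generates the same data as $f$.

**Example 2.** Let $f(z)=W_2\sigma(z)$, which has width $p$, and let $\mu$ have compact support in $(0,\infty)^p$. For small $c$, the decoder $f+W_2c$ with latent vector $\sigma^{-1}(\sigma(Z)-c)$ generates the same data.

## 4 Identifiability Results

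We now state the guarantees and explain the ideas behind them. The proofs are in Appendices A and B.

### 4.1 Preliminaries

A point $z$ is *critical* if $\nu^\top Df(z)=0$ for some $\nu\ne0$. If $p<n$, every point is critical. Let $\partial f/\partial h_j$ be the derivative of the output with respect to an additive shift of $h_j$, and write
$$r=\min(p,n-1),\qquad \beta_j=\nu^\top\frac{\partial f}{\partial h_j},\qquad H=\nabla^2(\nu^\top f).$$

**Definition 2.** A critical point $z_0$ is *faithful* if the following hold at $z_0$ for some $\nu_0$ with $\nu_0^\top Df(z_0)=0$.

1. $Df$ has rank $r$, and $H$ is nondegenerate on $\ker Df$.
2. The numbers $|a_j|$ are distinct and nonzero, and each $a_j$ has nonzero differential along the critical set.
3. $\beta_j\sigma'(a_j)\ne0$ for all $j$, and $Da^{(L)}$ has rank $p$.

Condition 1 makes $(z,\nu)\mapsto Df(z)^\top\nu$ a submersion at $(z_0,\nu_0)$. Near $z_0$, the critical set is then an $r$-dimensional analytic manifold $\Sigma$ with tangent space $\{v:Hv\in\operatorname{range}Df^\top\}$, and $f|_\Sigma$ is an immersion. We take $\Sigma$ so small that all its points are faithful. Condition 3 implies that no change of $z$ cancels a shift of a neuron to first order. It also implies that $W_1$ has rank $p$.

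**Assumption 1.** The columns of $W_{L+1}$ are pairwise linearly independent. The identity is the only signed permutation matrix that maps $\{W_1z+b_1:z\in\mathbb R^p\}$ into itself.

**Assumption 2.** The faithful points are dense in the critical set of $f$.

**Proposition 1.** *Suppose that every hidden layer has width at least $p+1$. Then Assumptions 1 and 2 hold for Lebesgue-almost all weights and biases. The parameters that admit a faithful point form a nonempty open set.*

By Example 2, the width $p+1$ cannot be lowered in general. Our main tool is the following lemma.

**Lemma 1.** *Let $z,\hat z,\nu$ be real-analytic germs of a variable $y$ such that*
$$f(z)=g(\hat z),\qquad \nu^\top Df(z)=0,\qquad \nu^\top Dg(\hat z)=0.$$
*Suppose that, as functions of $y$, $a_j$ is nonconstant, $a_j\ne\pm a_i$ for $i\ne j$, and $\beta_j\not\equiv0$. Then $a_j=\pm\hat a_k$ for some neuron $k$ of $g$.*

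To see the idea, suppose that $g$ lacks neuron $j$. We construct a formal derivative that obeys the chain rule at all neurons except this one. Applying it to $f(z)=g(\hat z)$ produces Jacobian terms and one extra term. The vector $\nu$ annihilates the Jacobian terms but not the extra one.

### 4.2 Identifying undercomplete decoders

For $p<n$, two models of the same data share an open piece of their images. Lemma 1 finds the first layer of $f$ inside $g$, and this layer determines $z$.

**Theorem 1.** *Let $p<n$, and let $f$ satisfy Assumptions 1 and 2. Suppose that $g_\#\hat\mu=f_\#\mu$, where $\mu,\hat\mu$ are arbitrary densities and $g$ has any size and latent dimension. Then there is a map $u$, affine in the inputs and activations of $g$, such that*
$$g=f\circ u,\qquad u_\#\hat\mu=\mu,$$
*and every $a_j\circ u$ is, up to sign, a pre-activation of $g$. If $g$ has depth at most $L$, then $u$ is affine.*

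In particular, $n=p+1$ outputs suffice, however large $f$ is.

### 4.3 Identifying square and overcomplete decoders

For $p\ge n$, some condition on the priors is needed, since the identity decoder can generate any density. We only ask for smoothness. Let $\mathcal S$ be the space of smooth functions that are integrable together with all their partial derivatives. It contains finite Gaussian mixtures, Student densities, and smooth compactly supported densities.

Write $s_n(A)=\min_{|\nu|=1}|A^\top\nu|$. Decoders that stay away from criticality are not identifiable.

**Proposition 2.** *Let $\mu\in\mathcal S$, and suppose that $s_n(Df)$ is bounded away from zero on the support of $\mu$. For every small $c\in\mathbb R^n$, there is a density $\hat\mu\in\mathcal S$ with $(f+c)_\#\hat\mu=f_\#\mu$.*

At a fold, however, the density of $X$ has a singularity that no smooth prior can move. A competing decoder must produce the same singularity, either at its own critical points or at infinity. We show that singularities from infinity are critical values of networks with fewer neurons, which Lemma 1 excludes.

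**Theorem 2.** *Let $p\ge n$, and let $f$ satisfy Assumptions 1 and 2. Let $\mu\in\mathcal S$ be positive at some critical point of $f$. Suppose that $g_\#\hat\mu=f_\#\mu$ with $\hat\mu\in\mathcal S$. Then $\hat N\ge N$. If $g$ is no larger than $f$, then:*

1. *$g$ is equivalent to $f$, through an affine map $u$;*
2. *the densities $u_\#\hat\mu$ and $\mu$ agree on the critical set of $f$;*
3. *if both priors are standard Gaussian, then $u$ is an orthogonal linear map.*

For an everywhere positive prior, the hypothesis on critical points just says that $f$ is not a submersion. When $p>n$, an unknown prior cannot be recovered in full, because mass can be moved along the fibers of $f$.

### 4.4 Further remarks

**Finitely many samples.** Theorem 1 uses only the geometry of the image, so it has an exact finite-sample version.

**Corollary 1.** *Let $f$ and $\mu$ be as in Theorem 1, and let $f$ have $P$ parameters. Almost surely, every MLP of the same architecture whose image contains $P+1$ independent noiseless samples of $X$ is equivalent to $f$.*

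**Other activations.** The identification of undercomplete decoders is not specific to GELU.

**Theorem 3.** *Let $\sigma$ be tanh, the logistic function, or SiLU. Let $p<n$, and let all hidden widths be at least $p+1$. For almost every $f$, the following holds for all densities $\mu,\hat\mu$ and all networks $g$ with activation $\sigma$. If $g_\#\hat\mu=f_\#\mu$, then $g=f\circ u$ with $u$ affine in the inputs and activations of $g$. If $g$ has depth at most $L$, then $u$ is affine.*

## 5 Conclusion

We showed that a generic GELU decoder is determined by a piece of its critical values. Since these can be read from the support or the singularities of the data distribution, identifiability requires neither injectivity nor a parametric prior.

### 5.1 Limitations and Future Work

Our results concern exact equality of distributions and give no stability bound or efficient algorithm. Theorem 2 is limited to GELU, to $n\ge2$, and, apart from the bound on $\hat N$, to competitors no larger than $f$. Together with Proposition 2, it leaves one case undecided: the Jacobian may lose rank only at zeros of the prior within its support, or only at infinity.

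## A Useful Lemmas

### A.1 Derivations that single out one neuron

Let $K$ be the field of germs of complex meromorphic functions at a point of a real coordinate space. A *derivation* is a $\mathbb C$-linear map $\delta:K\to K$ that obeys the product rule. Let $d:K\to\Omega$ be the universal derivation into the Kähler differentials of $K$ over $\mathbb C$. We use three standard facts [Ax, 1971; Rosenlicht, 1976].

- Every $K$-linear functional $\xi$ on $\Omega$ gives a derivation $\xi\circ d$.
- An element $v$ is algebraic over $\mathbb C(v_1,\dots,v_k)$ if and only if $dv\in\operatorname{span}_K(dv_1,\dots,dv_k)$.
- Each coordinate derivative $\partial$ acts on $\Omega$ by $\mathcal L(v\,dw)=\partial v\,dw+v\,d\partial w$.

Call a form *flat* if all these operators annihilate it. Given a shortest $K$-linear relation among flat forms, normalize one coefficient to $1$ and apply the operators $\mathcal L$. By minimality, all coefficients are constant. Hence $\mathbb C$-independent flat forms are $K$-independent. In particular, a $\mathbb C$-linear functional on a space of flat forms extends $K$-linearly to $\Omega$.

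**Lemma 2.** *Let $a$ be a nonconstant real-analytic germ, and let $\mathcal B$ be a finite set of real-analytic germs not containing $\pm a$. There is a derivation $\delta$ such that, for all $b\in\mathcal B\cup\{a\}$,*
$$\delta\varphi(b)=\varphi'(b)\,\delta b,\qquad \delta\Phi(b)=\varphi(b)\,\delta b+\mathbf 1_{b=a}.$$
*In particular, $\delta\sigma(b)=\sigma'(b)\,\delta b+a\,\mathbf 1_{b=a}$.*

*Proof.* The chain rule is automatic for constants and passes from $b$ to $-b$. We may therefore assume that $\mathcal B\cup\{a\}=\{a_1,\dots,a_m\}$ consists of nonconstant germs that are distinct up to sign. Put $A_i=\varphi(a_i)$, $B_i=\Phi(a_i)$, and
$$\omega_i=\frac{dA_i}{A_i}+a_i\,da_i,\qquad \eta_i=dB_i-A_i\,da_i-B_i\omega_i.$$
From $\partial A_i=-a_iA_i\,\partial a_i$ and $\partial B_i=A_i\,\partial a_i$, we get $\mathcal L\omega_i=0$ and $\mathcal L(dB_i-A_i\,da_i)=(\partial B_i)\omega_i$. Thus $\omega_i$ and $\eta_i$ are flat. Exterior differentiation gives
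$$d\omega_i=0,\qquad d\eta_i=\omega_i\wedge\eta_i.$$

It suffices to show that the $\eta_i$ are $\mathbb C$-independent modulo $E=\operatorname{span}_{\mathbb C}(\omega_1,\dots,\omega_m)$. We can then choose $\xi$ with $\xi(\omega_i)=0$ and $\xi(\eta_i)=\mathbf 1_{a_i=a}$, and take $\delta=\xi\circ d$.

Suppose that $\sum c_i\eta_i\in E$, with $c\ne0$ of minimal support. Renumber so that $c_1\ne0$. Applying $d$ gives
$$\sum c_i\,\omega_i\wedge\eta_i=0.\tag{1}$$
Contracting (1) with any $\mathbb C$-linear functional $\xi$ on the flat forms yields $\sum c_i\xi(\omega_i)\eta_i\in E$. By minimality, $\xi(\omega_i)$ is constant on the support of $c$. As $\xi$ is arbitrary, $\omega_i=\omega_1$ on this support.

For such $i$, set $v=(a_1^2-a_i^2)/2$. Then $de^v/e^v-dv=\omega_i-\omega_1=0$, so $e^v$ is algebraic over $\mathbb C(v)$. Since the exponential function is transcendental, $v$ is constant. The same reasoning shows that $\omega_1\neq0$. With $s=a_1^2$, we thus have $a_i^2=s-\kappa_i$ for distinct constants $\kappa_i$, where $\kappa_1=0$.

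Now (1) gives $\sum c_i\eta_i\in K\omega_1$. Since $a_i\,da_i=a_1\,da_1$, the differential of $G=\sum c_iB_i$ lies in $\operatorname{span}_K(da_1,dA_1)$. Therefore
$$G(s)=\sum c_i\,\Phi\big(\sqrt{s-\kappa_i}\big)$$
is algebraic over $\mathbb C(s,e^{-s/2})$, for suitable branches near a generic value of $s$.

Continue its polynomial equation along a loop that encircles $0$ and no other $\kappa_i$. The continuation of $G$ is algebraic over the same field. So is its difference from $G$, which is $\pm c_1(2\Phi(\sqrt s)-1)$. This contradicts Liouville's theorem that $\Phi$ is not an elementary function [Rosenlicht, 1972]. ∎

### A.2 Proof of Lemma 1

Suppose that no $\hat a_k$ equals $\pm a_j$. Apply Lemma 2 with $a=a_j$ and with $\mathcal B$ containing all other pre-activations of both networks. Propagating $\delta$ through each network gives
$$Df(z)\,\delta z+a_j\frac{\partial f}{\partial h_j}=\delta\big(f(z)\big)=\delta\big(g(\hat z)\big)=Dg(\hat z)\,\delta\hat z.$$
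Multiplying by $\nu^\top$ gives $a_j\beta_j=0$ in the field $K$, a contradiction. ∎

### A.3 Independence on the critical set

The manifold $\Sigma$ may be just a curve in a large latent space. Nevertheless, the activations satisfy no linear relation on it.

**Lemma 3.** *Let $z_0$ be faithful, and let Assumption 1 hold. If $Q$ is a polynomial and $Q(z)+\sum c_jh_j$ vanishes on $\Sigma$ near $z_0$, then $Q=0$ and all $c_j=0$.*

*Proof.* Deform $f$ to $f_t$ by setting $h_j=\sigma(a_j)+t_ja_j$ for $t\in\mathbb R^N$, so that $a_j,h_j$ depend on $(z,t)$. Near $(z_0,\nu_0,0)$, define
$$F(z,\nu,t)=Df_t(z)^\top\nu,\qquad \mathcal C=\{F=0\},\qquad Y=\mathcal C\cap\{t=0\}.$$
By Condition 1, $\mathcal C$ and $Y$ are analytic manifolds of dimensions $n+N$ and $n$.

*Step 1: the relation extends from $Y$ to $\mathcal C$.* Let $\mathcal R$ be the real algebra generated by $z$, $\nu$, and the functions $\Phi(a_j)+t_j$ and $\varphi(a_j)$. It contains all $a_j$ and $h_j$. It is closed under partial derivatives, so it also contains the entries of $F$.

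By Condition 2, the germs $a_j|_Y$ are nonconstant and distinct up to sign. Let $\delta_j$ be the derivation of Lemma 2 that singles out $a_j|_Y$ from the others, and put $\zeta_j=(\delta_jz,\delta_j\nu,e_j)$. For all $G\in\mathcal R$,
$$\delta_j(G|_Y)=(\nabla G)|_Y\cdot\zeta_j.$$
Indeed, both sides obey the product rule, and they agree on the generators by induction over the neurons.

Consequently, if $G|_Y=0$, then $(\nabla G)|_Y$ annihilates $\zeta_1,\dots,\zeta_N$ and the $n$ coordinate tangent fields of $Y$. These $n+N$ vectors are independent over $K$. Taking $G$ to be the entries of $F$ shows that they span $\ker(\nabla F)|_Y$.

By Cramer's rule, there are vector fields with coefficients in $\mathcal R$ that annihilate $F$ and span the tangent space of $\mathcal C$ at the base point. By the previous paragraph, they preserve $\{G\in\mathcal R:G|_Y=0\}$. All iterated derivatives of such a $G$ along $\mathcal C$ therefore vanish at the base point, so $G$ vanishes on $\mathcal C$ nearby. We apply this to $G=Q+\sum c_jh_j$.

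*Step 2: the last layer.* Let $w_j$ be the columns of $W_{L+1}$. Then
$$F=(Da^{(L)})^\top\gamma,\qquad \gamma_j=(\nu^\top w_j)\big(\sigma'(a_j)+t_j\big).$$
The value $\gamma^0$ of $\gamma$ at the base point has no zero entry, by Condition 3. Fix $z=z_0$, and set $t_j=0$ in the earlier layers. For $\nu$ near $\nu_0$, we remain in $\mathcal C$ by setting $t_j=\gamma_j^0/(\nu^\top w_j)-\sigma'(a_j)$ in layer $L$. Hence
$$\sum_{j\text{ in layer }L}\frac{c_j\,a_j(z_0)\,\gamma_j^0}{\nu^\top w_j}$$
is constant in $\nu$. Its terms have distinct polar hyperplanes by Assumption 1, so $c_j=0$ in layer $L$.

*Step 3: the other terms.* Now $G$ depends only on $z$ and the parameters $t'$ of the earlier layers. Since $Da^{(L)}$ has rank $p$, the projection of $\gamma^0$ onto its left kernel is continuous in $(z,t')$. Thus every $(z,t')$ near $(z_0,0)$ extends to a nearby point of $\mathcal C$, and $G(z,t')$ vanishes on an open set.

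If $j$ were the last neuron with $c_j\ne0$, then $0=\partial G/\partial t_j=c_ja_j$, which is false. So all $c_j$ vanish, and then $Q=0$. ∎

### A.4 Depth of a composition

**Lemma 4.** *Suppose that $f$ has a faithful point. Let $u$ be a network such that the functions $a_j\circ u$ are nonconstant and distinct up to sign. If $f\circ u$ is computed by a network of depth at most $L$, then $u$ is affine.*

*Proof.* Define the *level* of a scalar function as the least depth of a network that computes it. The functions of level at most $k$ form a vector space. We claim:

(∗) If $v_1,\dots,v_m$ are nonconstant, distinct up to sign and of level at most $k$, if $v_1$ has level exactly $k$, and if $c_1\ne0$, then $\sum c_i\sigma(v_i)$ has level $k+1$.

Otherwise, fix networks of depth at most $k$ for this sum and for each $v_i$. Their pre-activations have level below $k$, so they differ from $\pm v_1$. Apply Lemma 2 with $a=v_1$ and with $\mathcal B$ consisting of these pre-activations and $v_2,\dots,v_m$.

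Subtracting a $K$-linear combination of coordinate derivatives preserves the identities of Lemma 2, so we may assume that $\delta$ annihilates the inputs. It then annihilates the outputs of all the fixed networks. This gives $0=\delta\sum c_i\sigma(v_i)=c_1v_1$, a contradiction that proves (∗).

Let $k$ be the largest level of a coordinate of $u$. Since $W_1$ has rank $p$, the largest level in $a^{(1)}\circ u$ is also $k$. Every neuron of $f$ has a nonzero outgoing weight, because $\beta_j\ne0$. By (∗), the largest level increases by one in each layer. Thus $k+L\le L$, and $k=0$. ∎

### A.5 Subanalytic sets

We use the following properties of bounded subanalytic sets [van den Dries and Miller, 1996; van den Dries, 1998].

- **(S1)** If the projection of such a set to an analytic manifold has positive measure, it admits an analytic section over a nonempty open set. This follows from definable choice and analytic cell decomposition.
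- **(S2)** If $\mathcal G\subset\mathcal T\subset\mathbb R^P\times\mathbb R^m$ are such sets and $\mathcal G$ is dense in $\mathcal T$, then the fiber $\mathcal G_\theta$ is dense in $\mathcal T_\theta$ for almost every $\theta\in\mathbb R^P$. This follows from Hardt's theorem, by which the pair is a product over each of finitely many cells.
- **(S3)** The fibers of a given dimension lie over a subanalytic set, and the dimension of their union is the sum of the base and fiber dimensions. Projections do not increase dimension.

Exhaustion by open boxes extends (S1) and (S2) to unbounded sets defined by finitely many analytic equations and inequalities.

## B Proof of Identifiability

### B.1 Proof of Proposition 1

The first part of Assumption 1 is generic because $n\ge2$. If a signed permutation $\Pi\ne I$ preserves $\{W_1z+b_1\}$, then $(\Pi-I)b_1\in\operatorname{range}W_1$. This fails generically because the first layer is wider than $p$.

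Let $\theta$ denote the parameters. Let $\mathcal T$ be the set of $(\theta,z,\nu)$ with $\nu\ne0$ and $\nu^\top Df(z)=0$, and let $\mathcal G\subset\mathcal T$ be the subset satisfying Definition 2. On $\mathcal T$, Condition 1 and the differential condition on $a_j$ amount to
$$\operatorname{rank}\begin{pmatrix}H&Df^\top\\Df&0\end{pmatrix}\ge p+r,\qquad \operatorname{rank}\begin{pmatrix}H&Df^\top\\\nabla a_j^\top&0\end{pmatrix}= p+1.$$
Here the first rank equals $p+\operatorname{rank}Df$ minus the nullity of $H$ on $\ker Df$. So $\mathcal G$ is defined in $\mathcal T$ by the nonvanishing of finitely many analytic functions, each polynomial in the weights once the pre-activations are fixed.

Faithful points persist under small changes of $\theta$, by the submersion property. By (S2), it remains to show that $\mathcal G$ is nonempty and dense in $\mathcal T$.

For fixed $z$, we may use the values $a_j$ as coordinates in place of the hidden biases. Put $D_\ell=\operatorname{diag}\sigma'(a^{(\ell)})$ and
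$$\gamma_{L+1}=\nu,\qquad \beta^{(\ell)}=W_{\ell+1}^\top\gamma_{\ell+1},\qquad \gamma_\ell=D_\ell\beta^{(\ell)}.$$
Then $Df^\top\nu=(Da^{(\ell)})^\top\gamma_\ell$ for every $\ell$, and
$$H=\sum_j\beta_j\,\sigma''(a_j)\,\nabla a_j\nabla a_j^\top.$$

*Step 1: $\mathcal T_0=\mathcal T\cap\{\gamma_1\ne0\}$ is dense in $\mathcal T$.* At a point outside $\mathcal T_0$, let $\ell$ be the largest index with $\gamma_\ell=0$. Since layer $\ell$ is wider than $p$, some $v\ne0$ satisfies $(Da^{(\ell)})^\top v=0$.

We have $\sigma''(t)=(2-t^2)\varphi(t)$ and $\sigma'(\pm\sqrt2)\ne0$, so the zeros of $\sigma'$ are simple. Hence $(a,\beta)\mapsto\sigma'(a)\beta$ takes all sufficiently small values in every neighborhood of each of its zeros. As $\gamma_{\ell+1}\ne0$, small changes of $W_{\ell+1}$ move $\beta^{(\ell)}$ freely.

We can therefore perturb $a^{(\ell)}$ and $W_{\ell+1}$ so that $\gamma_\ell=\varepsilon v$ with $\varepsilon\neq0$. This changes neither $Da^{(\ell)}$ nor the later $\gamma$'s, so the new point lies in $\mathcal T$. After at most $L$ repetitions we reach $\mathcal T_0$.

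*Step 2: one example suffices.* Parametrize $\mathcal T_0$ by
$$W_1=\big(I-\gamma_1\gamma_1^\top/|\gamma_1|^2\big)V,$$
where $V$ and all other coordinates are free subject to $\gamma_1\ne0$. After multiplication by powers of $|\gamma_1|^2$, the functions defining $\mathcal G$ become analytic on a Euclidean space. If they are nonzero at one point, they are nonzero on a dense set.

*Step 3: an example.* Let $m_j$ be the gradient of $a_j$ with respect to $a^{(1)}$. The following conditions do not involve $W_1$:

- the $|a_j|$ are distinct and nonzero, and $\beta_j\sigma'(a_j)\ne0$;
- $\partial f/\partial a^{(1)}$ has rank at least $r+1$, and $\partial a^{(L)}/\partial a^{(1)}$ has rank at least $p+1$;
- each $m_j$ is linearly independent of $\gamma_1$.

Each holds somewhere, since all widths exceed $p$. For the last, take another neuron $i$ in the layer $\ell$ of $j$, make $m_i,m_j$ independent, and arrange $\gamma_\ell=e_i$. By analyticity, all hold on an open dense set.

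The condition that $\beta_j\sigma''(a_j)>0$ for all $j$ is open and nonempty: working from the last layer down, make each $\beta_j$ nonzero and choose $a_j\in\{1,2\}$ according to its sign. Fix a point satisfying all these conditions.

A generic $W_1$ with columns in $\gamma_1^\perp$ now gives $\operatorname{rank}Df=r$, $\operatorname{rank}Da^{(L)}=p$, and $\nabla a_j=W_1^\top m_j\ne0$. The matrix $H$ is positive definite, since the first-layer gradients span $\mathbb R^p$.

The only remaining requirement is $Df\,H^{-1}\nabla a_j\ne0$ for all $j$. Add $vw^\top$ to $W_{L+1}$, where $0\ne v\perp\nu$. This preserves criticality, $H$, and all $\beta_j$ and $\nabla a_j$. It changes $Df\,H^{-1}\nabla a_j$ by
$$v\,w^\top D_L\,Da^{(L)}H^{-1}\nabla a_j.$$
Since $D_L\,Da^{(L)}$ is injective, a generic small $w$ meets the requirement and keeps $\operatorname{rank}Df=r$. ∎

### B.2 Critical values determine the decoder

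**Lemma 5.** *Let Assumption 1 hold, and let $\Sigma$ be the critical manifold near a faithful point. Suppose that $\hat z:\Sigma\to\mathbb R^{\hat p}$ is analytic, with $g(\hat z(z))=f(z)$ and $\operatorname{rank}Dg(\hat z(z))\le r$.*

1. *We have $\hat N\ge N$.*
2. *If $g$ is no larger than $f$, it is equivalent to $f$ through a map $u$ with $u(\hat z(z))=z$.*
3. *If $g=f$, then $\hat z(z)=z$.*

*Proof.* Since $f|_\Sigma$ is an immersion, $Df$ and $Dg$ have the same $r$-dimensional range along $\Sigma$. Let $\nu(z)$ be the projection of $\nu_0$ onto its orthogonal complement. Lemma 1 gives indices $k(j)$ and signs $\varepsilon_j$ with $a_j=\varepsilon_j\hat a_{k(j)}$ on $\Sigma$. The map $k$ is injective by Condition 2, which proves part 1.

For part 2, let $W_1^+$ be a left inverse of $W_1$. On $\mathbb R^{\hat p}$, define
$$\tilde h_j=\sigma(\varepsilon_j\hat a_{k(j)}),\qquad u=W_1^+\big((\varepsilon_j\hat a_{k(j)})_{j\text{ in layer }1}-b_1\big).$$
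These are affine in $(\hat z,\hat h)$, because $\sigma(-t)=\sigma(t)-t$. Along $\Sigma$ they equal $h_j$ and $z$.

Thus the span of $1,\hat z,\hat h$ on $\Sigma$ contains $1,z,h$, which are independent by Lemma 3. As $\hat p\le p$ and $\hat N\le N$, both are equalities, and $1,\hat z,\hat h$ are independent on $\Sigma$. Any affine identity in $(\hat z,\hat h)$ that holds along $\Sigma$ therefore holds everywhere.

The defining equations of $f$ become such identities when $z,h_j,a_j,f$ are replaced by $u,\tilde h_j,\varepsilon_j\hat a_{k(j)},g$. By induction over the layers, $a_j\circ u=\varepsilon_j\hat a_{k(j)}$ and $f\circ u=g$ everywhere. Lemma 4 shows that $u$ is affine. It is invertible because its image contains $\Sigma$, which lies in no hyperplane by Lemma 3.

For part 3, Lemma 3 shows that only the first-layer pre-activations of $f$ are affine. Hence $k$ permutes that layer, and $a^{(1)}\circ u=\Pi a^{(1)}$ for a signed permutation $\Pi$. Assumption 1 gives $\Pi=I$, so $u$ is the identity. ∎

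### B.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* An analytic map attains its maximal rank outside a null set. By the constant rank theorem, it pushes any density to a countable sum of absolutely continuous measures on analytic submanifolds of that dimension. The maximal rank of $f$ is $p$, so the same holds for $g$. Moreover, a submanifold for $f$ and one for $g$ must meet in positive $p$-dimensional volume. By analyticity, they share an open piece.

Inverting $f$ on this piece gives an analytic submersion $\hat z\mapsto z(\hat z)$ on an open set, with $f(z(\hat z))=g(\hat z)$. By Assumption 2, we may center it over a faithful point. Let $\nu$ be the projection of $\nu_0$ onto the left kernel of $Df(z(\hat z))$. It annihilates $Dg$ by the chain rule.

Lemma 1 gives $a_j(z(\hat z))=\varepsilon_j\hat a_{k(j)}(\hat z)$ for every $j$. Define $u$ as in Lemma 5. It agrees with $z(\hat z)$ on an open set, so the identities $g=f\circ u$ and $a_j\circ u=\varepsilon_j\hat a_{k(j)}$ hold everywhere by analyticity. The statement about depth is Lemma 4.

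Finally, almost every $z$ is the only preimage of $f(z)$. Otherwise (S1) would give an analytic second preimage on an open set. That set contains a faithful point, contradicting part 3 of Lemma 5. Every Borel set $A$ of such unique preimages satisfies $A=f^{-1}(f(A))$. Since $u_\#\hat\mu$ and $\mu$ have the same image under $f$, they agree on these sets. These sets carry all the mass of $\mu$, so $u_\#\hat\mu=\mu$. ∎

*Proof of Corollary 1.* For parameters $\theta$ of the same architecture and $R\in\mathbb N$, let
$$E_{\theta,R}=\{z:|z|\le R,\ f(z)=g_\theta(\hat z)\text{ for some }|\hat z|\le R\}.$$
If $g_\theta$ is not equivalent to $f$, then $\dim E_{\theta,R}<p$ by (S1), Assumption 2 and Lemma 5. By (S3), the union of the powers $(E_{\theta,R})^m$, over all $|\theta|\le R$ with $\dim E_{\theta,R}<p$, has dimension at most $P+m(p-1)$. For $m=P+1$ this is less than $mp$. The latent samples therefore almost surely avoid these unions for every $R$. ∎

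### B.4 Proofs of Theorem 2 and Proposition 2

We first locate the singularities of the output density. The next lemma is the integration by parts argument of Malliavin [1978].

**Lemma 6.** *Let $\rho\in\mathcal S$, and let $O\subset\mathbb R^n$ be open. If $s_n(Dg)\ge\varepsilon>0$ on $\operatorname{supp}\rho\cap g^{-1}(O)$, then $g_\#\rho$ is smooth on $O$.*

*Proof.* All derivatives of $\sigma$ of positive order are bounded, so the same holds for $g$. Let $\chi$ be a smooth function that vanishes near $0$ and equals $1$ on $[(\varepsilon/2)^{2n},\infty)$. The vector fields
$$V_i=\chi\big(\det(Dg\,Dg^\top)\big)\,Dg^\top(Dg\,Dg^\top)^{-1}e_i$$
are bounded together with all their derivatives. They satisfy $Dg\,V_i=e_i$ wherever $s_n(Dg)\ge\varepsilon/2$. For $\psi\in C_c^\infty(O)$,
$$\int(\partial_i\psi)(g)\,\rho=-\int\psi(g)\operatorname{div}(\rho V_i).$$
The function $\operatorname{div}(\rho V_i)$ lies in $\mathcal S$ and is supported in $\operatorname{supp}\rho$, so we can iterate. Every distributional derivative of $g_\#\rho$ is thus a finite measure on $O$, and Sobolev embedding gives smoothness. ∎

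A *reduction* of $g$ replaces $\sigma$ by the zero function or the identity at one or more neurons. It is a network with fewer neurons, and $g$ has finitely many reductions. They account for the critical values at infinity, a notion studied for semialgebraic maps by Kurdyka et al. [2000].

**Lemma 7.** *Suppose that $g(z_m)\to x$ and $s_n(Dg(z_m))\to0$. Then $x$ is a critical value of $g$ or of a reduction of $g$. If some pre-activation is unbounded along the sequence, it is a critical value of a reduction.*

*Proof.* Pass to a subsequence on which every pre-activation converges in $[-\infty,\infty]$, with an infinite limit if one is unbounded. Form $\bar g$ by using the identity at neurons with limit $+\infty$ and zero at those with limit $-\infty$. Along the sequence, these functions approximate $\sigma$ and its derivative with error $o(1)$.

Substitute these approximations in order. Each remaining pre-activation, and the output, equals a fixed linear function of $z_m$, plus an affine function of earlier remaining activations, plus $o(1)$. The coefficients are those of $\bar g$.

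Write $Az_m$ for the vector of linear parts. All other terms converge, so $Az_m$ converges. Its limit is $Az_*$ for some $z_*$, since the range of $A$ is closed. By induction over the neurons, $\bar g$ has the limiting pre-activations at $z_*$, and $\bar g(z_*)=x$. The Jacobian is a polynomial in the slopes of the activations, so $Dg(z_m)\to D\bar g(z_*)$. Hence $z_*$ is critical for $\bar g$. ∎

Lemmas 6 and 7 show that $g_\#\hat\mu$ is smooth near every point that is not a critical value of $g$ or of a reduction. Conversely, the folds of $f$ are visible in the data.

**Lemma 8.** *Let $p\ge n$, let Assumption 1 hold, and let $\Sigma$ be the critical manifold near a faithful point. For almost every $z\in\Sigma$ and every $\rho\in\mathcal S$ with $\rho(z)\ne0$, the signed measure $f_\#\rho$ is not smooth near $f(z)$.*

*Proof.* For almost every $z\in\Sigma$, the point $x=f(z)$ is not a critical value of any reduction of $f$. Otherwise (S1) and part 1 of Lemma 5 would show that a reduction has at least $N$ neurons. Likewise, by (S1) and part 3 of Lemma 5, almost every $z\in\Sigma$ is the only critical point over $x$. Fix a point $z$ with both properties.

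Let $\chi$ be a smooth cutoff with small support that equals $1$ near $z$. For some neighborhood $O$ of $x$, the function $s_n(Df)$ is bounded away from zero on $\operatorname{supp}(1-\chi)\cap f^{-1}(O)$. If not, there is a sequence as in Lemma 7 that stays away from $z$. A bounded sequence yields a second critical point over $x$. An unbounded one has an unbounded first-layer pre-activation, so $x$ is a critical value of a reduction. Both are excluded. By Lemma 6, $f_\#((1-\chi)\rho)$ is smooth near $x$.

By Condition 1, $z$ is a fold. In suitable smooth local coordinates on both spaces, $f(y,w)=(y,q(w))$, where $y\in\mathbb R^{n-1}$ and $q$ is a nondegenerate quadratic form on $\mathbb R^{p-n+1}$ [Golubitsky and Guillemin, 1973, Ch. III, §4]. Let $\tilde\rho$ be the density $\chi\rho$ in these coordinates. For a test function $\psi\ge0$ with $\psi(x)>0$, stationary phase in $w$ gives, as $\tau\to\infty$,
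$$\int\psi\,e^{i\tau x_n}\,df_\#(\chi\rho)=C\tau^{-(p-n+1)/2}\Big(\int\psi(y,0)\,\tilde\rho(y,0)\,dy+o(1)\Big),$$
where $C\ne0$. Since $\rho(z)\ne0$, the last integral is nonzero when $\psi$ has small support. If $f_\#(\chi\rho)$ were smooth near $x$, the left side would decay faster than every power of $\tau$. ∎

*Proof of Theorem 2.* By Assumption 2, there is a critical manifold $\Sigma$ of faithful points on which $\mu>0$. By Lemma 8, the common law is not smooth near $f(z)$ for almost every $z\in\Sigma$. Each such $f(z)$ is a critical value of $g$ or of one of its reductions. One of these networks, say $\bar g$, accounts for a subset of positive measure.

By (S1), there is an analytic choice of critical points of $\bar g$ over an open part of $\Sigma$. Since $r=n-1$, Lemma 5 applies, and $\bar g$ has at least $N$ neurons. Hence $\hat N\ge N$. If $g$ is no larger than $f$, then $\bar g=g$, and Lemma 5 proves part 1.

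The function $\rho=\mu-u_\#\hat\mu$ lies in $\mathcal S$ and satisfies $f_\#\rho=0$. By Lemma 8, it vanishes almost everywhere on the critical manifold near each faithful point. Continuity and Assumption 2 give part 2.

If both priors are standard Gaussian, then $\log\mu-\log u_\#\hat\mu$ is a polynomial that vanishes on $\Sigma$. It is zero by Lemma 3. Thus the affine map $u$ preserves the standard Gaussian, which proves part 3. ∎

*Proof of Proposition 2.* Take the fields $V_i$ from Lemma 6 for $f$. Since $D^2f$ is bounded, $Df\,V_i=e_i$ within a fixed distance of $\operatorname{supp}\mu$. Let $T$ be the time-one flow of $-\sum c_iV_i$. For small $c$, we have $f\circ T=f-c$ on $\operatorname{supp}\mu$. All derivatives of $T$ and $T^{-1}$ of positive order are bounded. Hence $\hat\mu=T_\#\mu$ lies in $\mathcal S$, and $(f+c)_\#\hat\mu=f_\#\mu$. ∎

### B.5 Proof of Theorem 3

Each activation has the form $\sigma(t)=R(t,e^t)$ with $R$ rational. Put $\tau(t)=e^t\,\partial_2R(t,e^t)$.

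*Derivations.* For an analytic germ $v$, the form $\omega(v)=de^v/e^v-dv$ is flat. It is $\mathbb Q$-linear in $v$ and vanishes on constants. We use the following result [Rosenlicht, 1976, Proposition 4]: if $\kappa_i\in\mathbb C$ are $\mathbb Q$-independent and $\sum\kappa_i\,dy_i/y_i+dw=0$ in $\Omega$, then all $y_i$ are constant.

Expanding the coefficients of a relation in a $\mathbb Q$-basis shows that the $\omega(v_i)$ are independent whenever the $v_i$ are $\mathbb Q$-independent modulo constants. So, for every rational-valued $\mathbb Q$-linear functional $\lambda$ on germs modulo constants, there is a derivation with
$$\delta e^v=e^v\big(\delta v+\lambda(v)\big),\qquad \delta\sigma(v)=\sigma'(v)\,\delta v+\lambda(v)\tau(v).$$

*Genericity.* For almost every $f$, all weights are nonzero, the $a_j$ are nonconstant and distinct up to sign, and
$$\Big[\,Df,\ \sum_jq_j\,\tau(a_j)\frac{\partial f}{\partial h_j}\Big]\text{ has generic rank }p+1\quad\text{for all }q\in\mathbb Q^N\setminus\{0\}.\tag{2}$$
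By analyticity and countability, (2) needs only one example for each $q$. Use the biases to set all $a_j=1$ at $z=0$, where $\sigma'(1)\tau(1)\ne0$. The matrix in (2) is then $W_{L+1}J_L$, where
$$J_0=[I_p,0],\qquad J_\ell=\sigma'(1)W_\ell J_{\ell-1}+[0,\tau(1)q^{(\ell)}].$$
Choose the weights to keep the first $p$ columns independent. At the first layer with $q^{(\ell)}\ne0$, also make them independent of $q^{(\ell)}$, so that the rank becomes $p+1$. Afterwards, choose each weight matrix large and injective on the current column space. All this is possible because the widths and $n$ exceed $p$.

*Factorization.* Obtain the local submersion $z(\hat z)$ as in Theorem 1. Let $\lambda$ vanish on all $\hat a_k$, and put $q_j=\lambda(a_j)$. Applying $\delta$ to $f(z)=g(\hat z)$ puts the last column of (2) in the $K$-span of the others, so $q=0$. Thus every $a_j$ is a rational combination of the $\hat a_k$ plus a constant. Solving the first layer for $z$ defines $u$, and $g=f\circ u$ by analyticity.

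*Depth.* It remains to verify (∗) from Lemma 4. If it fails, fix networks as in that proof. Choose $\lambda$ to vanish on their pre-activations, with $\lambda(v_1)\ne0$, and normalize $\delta$ to annihilate the inputs. It then annihilates each $v_i$ and $\sum c_i\sigma(v_i)$. Applying all powers of $\delta$ shows that
$$s\mapsto\sum_ic_i\,R\big(v_i,e^{v_i+\lambda(v_i)s}\big)$$
is constant at every input near the base point.

Fix such an input where the $|v_i|$ are distinct and nonzero. Among the terms with $c_i\ne0$, those with the largest $|\lambda(v_i)|$ have the poles closest to the real $s$-axis. These poles have distinct real parts $-v_i/\lambda(v_i)$ for different $i$, so they cannot cancel. This contradiction proves (∗), and the rest of the proof of Lemma 4 applies unchanged. ∎
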